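\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=28mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\ARE}{\mathrm{ARE}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\W}{{\mathrm{W}}}
\newcommand{\vdW}{{\mathrm{vdW}}}
\newcommand{\SWW}{{\mathrm{SWW}}}
\newcommand{\dd}{\,\mathrm{d}}

\title{\sc On the Proof of the Serial ``$6/\pi$ Result''}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hodges and Lehmann (1961) found that Wilcoxon tests are never more than
$6/\pi$ times as efficient as van der Waerden tests. Hallin, Swan and
Verdebout (2014) extended that bound to Student scores and to rank
autocorrelations with convex or concave scores. We derive these serial and
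nonserial bounds from a single positivity property, which only has to be
checked on indicator functions. The boundary conditions and the symmetry
assumption on the underlying density then become unnecessary. The same property
also yields the best serial constants: the supremum of the efficiency of
Spearman-Wald-Wolfowitz and Kendall autocorrelations relative to van der
Waerden ones, so far bounded by $(6/\pi)^2$, is~$9/4$.
\end{abstract}

\section{Introduction}

Pitman's asymptotic relative efficiency $\ARE_f(\phi_1/\phi_2)$ is the limiting
factor by which the sample size must be multiplied if a test $\phi_2$ is to
have, under density $f$, the local power of a test $\phi_1$; see Chapter~14
of~\cite{vdV}. Its best known bounds take the Student test as a benchmark.
Relative to that test, the ARE of the Wilcoxon test $\phi_\W$ is at least
$0.864$ (Hodges and Lehmann~\cite{HL56}), and that of the van der Waerden test
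$\phi_\vdW$ is at least one (Chernoff and Savage~\cite{CS58}).

In 1961, Hodges and Lehmann~\cite{HL61} compared the two rank tests directly,
and obtained the sharp inequality
\begin{equation}\label{HL}
\ARE_f(\phi_\W/\phi_\vdW)\le 6/\pi .
\end{equation}
Gastwirth~\cite{G70} carried it over to other scores. Hallin, Swan and
Verdebout~\cite{HSV} added bounds for Student scores, and went on to time
series. Their main result (Proposition~2.4 of~\cite{HSV}) compares rank
autocorrelations with convex or concave scores to those of Spearman, Wald and
Wolfowitz (SWW). For normal scores, it reads
\begin{equation}\label{HSVbound}
\ARE^*_f(\phi^r_\SWW/\phi^r_\vdW)\le (6/\pi)^2\approx 3.648 .
\end{equation}
They doubted that this constant is the right one, the largest value in their
tables being about~$1.823$.

A serial ARE has two factors. The proof in~\cite{HSV}, the only one we know of,
is not long, but it needs a different device for each factor. The first is
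integrated by parts, as in~\cite{G70}, under the assumption that the boundary
terms vanish. (For normal scores, Maaroufi, Sabbah, Swan and
Verdebout~\cite{MSSV} remove that assumption by means of Sobolev spaces and
Hardy's inequality.) The second is folded onto $[1/2,1)$, under the assumption
that $f$ is symmetric, and then bounded through a tangent line.

We replace both devices with one remark. Each factor comes from a linear
functional of the score. That functional is nonnegative on the indicators of
intervals $(t,1)$, hence on all nondecreasing scores. It remains to apply it to
a \emph{difference} of two scores. For instance, \eqref{HL} and
\eqref{HSVbound} both hold because $\Phi^{-1}(u)-\sqrt{2\pi}\,u$ is
nondecreasing, $\Phi$ being the standard normal distribution function.

The ingredients are old. Lemma~\ref{lem} below is the classical description of
the cone dual to the monotone functions; for that, and for the sign-change
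argument of Section~\ref{sec:sharp}, see Karlin and Novikoff~\cite{KN63}. The
role of the extreme slopes of the score goes back to~\cite{HL61,G70}. Closest
in spirit is Behnen~\cite{B72}, who tied ARE bounds to the local unbiasedness
of rank tests in the two-sample, symmetry and independence problems. Related
convexity comparisons of nonserial AREs are due to Cap\'era\`a~\cite{C88}. What
we add is the common treatment of the two serial factors and the optimal serial
constants.

Section~\ref{sec:are} opens with the argument itself (Lemma~\ref{lem} and
Proposition~\ref{slopes}). The nonserial bounds are read off in
Section~\ref{sec:nonserial} and, independently, the main result of~\cite{HSV}
in Section~\ref{sec:serial}. Section~\ref{sec:sharp}, which these proofs do not
use, shows that the best constant in~\eqref{HSVbound} is $9/4$.

\section{Bounds on the asymptotic relative efficiencies of rank tests}
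\label{sec:are}

Let $\cF$ be the class of absolutely continuous densities $f$ with finite
Fisher information $\int\varphi_f^2f$, where $\varphi_f:=-f'/f$, and let
$\cF_2$ consist of those with finite variance. Write $F$ and $F^{-1}$ for the
distribution and quantile functions of~$f$. A \emph{score} is a nonzero
$J\in L^2(0,1)$ that has integral zero and is a difference of two monotone
functions. It is \emph{skew-symmetric} if $J(1-u)=-J(u)$. The Wilcoxon score is
$J_\W(u):=u-1/2$. In the notation of~\cite{HSV}, put
\[
\cK(J):=\int_0^1J^2,\qquad
\cK(J,f):=\int_0^1J\cdot(\varphi_f\circ F^{-1}),\qquad
\cJ(J,f):=\int_0^1J\cdot F^{-1}.
\]
The AREs below depend on $f$ only through the ratios
\[
C_f(J):=\cK(J,f)/\cK(J_\W,f)\quad\text{and}\quad
D_f(J):=\cJ(J,f)/\cJ(J_\W,f).
\]

\begin{lemma}\label{lem}
Let $\psi\in L^2(0,1)$ satisfy
\begin{equation}\label{tails}
\int_0^1\psi=0\qquad\text{and}\qquad\int_t^1\psi\ge0\quad\text{for }0<t<1.
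\end{equation}
Then $\int_0^1G\psi\ge0$ for every nondecreasing $G\in L^2(0,1)$.
\end{lemma}

\begin{proof}
If $G$ takes finitely many values, it is a.e.\ a constant plus a positive
combination of indicators of intervals $(t,1)$, and \eqref{tails} gives the
claim. In general, apply this to $\lfloor nG\rfloor/n$ truncated at $\pm n$,
which tends to $G$ and is dominated by $|G|+1$.
\end{proof}

\begin{proposition}\label{slopes}
Let all difference quotients of the score $J$ lie between $a$ and $b$, where
$-\infty\le a\le b\le\infty$. Then $a\le C_f(J)\le b$ for all $f\in\cF$, and
$a\le D_f(J)\le b$ for all $f\in\cF_2$.
\end{proposition}

\begin{proof}
Both ratios have the form $\int_0^1J\psi\big/\int_0^1J_\W\psi$, with
$\psi=\varphi_f\circ F^{-1}$ and $\psi=F^{-1}-\int_0^1F^{-1}$, respectively.
These two functions are square-integrable and nonzero, and they
satisfy~\eqref{tails}. The second does because it is nondecreasing with
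integral zero. As for the first, $f'=-\varphi_ff$ a.e.\ is integrable, so $f$
has limits at $\pm\infty$, which must be zero. Hence
\[
\int_0^1\psi=-\int_{-\infty}^{\infty}f'=0,\qquad
\int_t^1\psi=-\int_{F^{-1}(t)}^{\infty}f'=f(F^{-1}(t))\ge0 .
\]
In both cases, the denominator
$\int_0^1J_\W\psi=\int_0^1\big(\int_t^1\psi\big)\dd t$ is therefore positive.
Now apply Lemma~\ref{lem} to the nondecreasing functions $J-aJ_\W$ (if $a$ is
finite) and $bJ_\W-J$ (if $b$ is finite).
\end{proof}

For a differentiable score, the assumption simply means that $a\le J'\le b$.

\subsection{The nonserial case}\label{sec:nonserial}

Let $\phi_J$ be the rank test for location or regression with score $J$. The
classical expression of its efficiency under $f\in\cF$ (see \cite{HS67}, or
(2.1) in~\cite{HSV}) is
\begin{equation}\label{are}
\ARE_f(\phi_J/\phi_\W)=\frac{C_f(J)^2}{12\,\cK(J)}.
\end{equation}
By Proposition~\ref{slopes}, the numerator is at most $\sup|J'|^2$ and, for
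nondecreasing $J$, at least $\inf|J'|^2$. These are the general bounds (2.6)
and (2.7) of~\cite{HSV}.\footnote{Proposition~2.1 of~\cite{HSV} specializes
them to the optimal score $J$ of a symmetric log-concave density proportional
to $e^{-\mu}$, taking $J$ to be convex on $[1/2,1)$. That convexity has to be
assumed. For $\mu(x)=(\epsilon^2+x^2)^{1/2}$ we have $|J|\le1$, so that
$C_f(J)$ stays bounded for fixed $f$ as $\epsilon\to0$, whereas
$J'(1/2)=\epsilon^{-1}\int e^{-\mu}\to\infty$.}

Consider in particular the normal score $J_\vdW:=\Phi^{-1}$ and the Student
scores $J_{t_\nu}(u):=(\nu+1)x/(\nu+x^2)$, where $x$ is the $u$-quantile of the
Student density
\[
c_\nu(1+x^2/\nu)^{-(\nu+1)/2},\qquad
c_\nu:=\Gamma(\tfrac{\nu+1}2)\big/\big(\sqrt{\nu\pi}\,\Gamma(\tfrac\nu2)\big).
\]

\begin{proposition}\label{nonserial}
For all $f\in\cF$ and $0<\nu\le1$,
\begin{itemize}
\item[(i)] $\ARE_f(\phi_\W/\phi_\vdW)\le6/\pi$;
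\item[(ii)] $\displaystyle\ARE_f(\phi_{t_\nu}/\phi_\W)\le B_\nu:=
\frac{\pi(\nu+1)(\nu+3)\,\Gamma^2(\frac\nu2)}{12\,\nu\,\Gamma^2(\frac{\nu+1}2)}$;
\item[(iii)] $\ARE_f(\phi_{t_\nu}/\phi_\vdW)\le6B_\nu/\pi$.
\end{itemize}
\end{proposition}

\begin{proof}
Since $\Phi'\le1/\sqrt{2\pi}$, we have $J_\vdW'\ge\sqrt{2\pi}$. As
$\cK(J_\vdW)=1$, this gives~(i). By the chain rule,
\[
J_{t_\nu}'(u)=\frac{\nu+1}{\nu c_\nu}\cdot\frac{\nu-x^2}{\nu+x^2}\cdot
\Big(1+\frac{x^2}{\nu}\Big)^{(\nu-1)/2},
\]
where the last two factors are at most one in absolute value. As
$\cK(J_{t_\nu})$ is the Fisher information $(\nu+1)/(\nu+3)$ of the Student
density, this gives~(ii). Multiplying (i) by (ii) gives~(iii).
\end{proof}

The value $\nu=1$ corresponds to the Cauchy score $\sin(2\pi(u-1/2))$, with
bounds $2\pi^2/3$ and $4\pi$. Propositions~2.2 and~2.3 of~\cite{HSV} are thus
both covered.

\subsection{The serial case}\label{sec:serial}

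Given the ranks $R_1,\dots,R_n$ of a series, the lag-$k$ rank autocorrelation
with scores $J_1$ and $J_2$ is the standardized version of
\[
\sum_{t=k+1}^nJ_1\Big(\frac{R_t}{n+1}\Big)J_2\Big(\frac{R_{t-k}}{n+1}\Big).
\]
Write $\phi^r_{J_1J_2}$ for the resulting test against ARMA dependence. Two
Wilcoxon scores give $\phi^r_\SWW$, and two normal scores give $\phi^r_\vdW$.
We start from the same two facts of asymptotic theory as~\cite{HSV}. First,
under innovation density $f\in\cF_2$ (see \cite{HP94}, or (2.16)
in~\cite{HSV}),
\begin{equation}\label{areser}
\ARE^*_f(\phi^r_{J_1J_2}/\phi^r_\SWW)
=\frac{\big(C_f(J_1)\,D_f(J_2)\big)^2}{144\,\cK(J_1)\,\cK(J_2)}.
\end{equation}
Second, Kendall's autocorrelations are asymptotically equivalent to the SWW
ones under the null hypothesis and under local alternatives~\cite{FGH}. The
Kendall test $\phi^r_{\mathrm K}$ therefore has the same AREs as $\phi^r_\SWW$.

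The next statement is Proposition~2.4 of~\cite{HSV}, without the requirements
made there that $f$ be symmetric and that $J_i(F(x))f(x)\to0$ as
$x\to\pm\infty$.

\begin{proposition}\label{serial}
Let $f\in\cF_2$, and let $J_1$, $J_2$ be nondecreasing, skew-symmetric,
differentiable scores with $J_1'(1/2)>0$ and $J_2'(1/2)>0$.
\begin{itemize}
\item[(i)] If both are convex on $[1/2,1)$, then
\[
\ARE^*_f(\phi^r_\SWW/\phi^r_{J_1J_2})
=\ARE^*_f(\phi^r_{\mathrm K}/\phi^r_{J_1J_2})
\le\frac{144\,\cK(J_1)\,\cK(J_2)}{\big(J_1'(1/2)\,J_2'(1/2)\big)^2}.
\]
\item[(ii)] If both are concave on $[1/2,1)$, then
\[
\ARE^*_f(\phi^r_{J_1J_2}/\phi^r_\SWW)
=\ARE^*_f(\phi^r_{J_1J_2}/\phi^r_{\mathrm K})
\le\frac{\big(J_1'(1/2)\,J_2'(1/2)\big)^2}{144\,\cK(J_1)\,\cK(J_2)}.
\]
\end{itemize}
\end{proposition}

\begin{proof}
Since $J_i'(1-u)=J_i'(u)$, we have, on all of $(0,1)$, $J_i'\ge J_i'(1/2)$ in
case~(i) and $0\le J_i'\le J_i'(1/2)$ in case~(ii). By
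Proposition~\ref{slopes}, $C_f(J_1)$ and $D_f(J_2)$ obey the same bounds as
$J_1'$ and $J_2'$. Insert them in~\eqref{areser}.
\end{proof}

The choice $J_1=J_2=\Phi^{-1}$ in (i) is \eqref{HSVbound}.

\section{Some sharpness results}\label{sec:sharp}

The quantile function is itself nondecreasing. In the ratio $D_f$, it can
therefore play the part of $G$ in Lemma~\ref{lem}, with the difference of
scores as $\psi$. This exchange produces the best constants.

\begin{proposition}\label{sharp}
Both bounds of Proposition~\ref{serial} remain valid when $J_2'(1/2)$ is
replaced with $\lambda:=4\int_0^1|J_2|$. They are then the suprema of the
corresponding AREs over $\cF_2$, and also over the symmetric densities
in~$\cF_2$.
\end{proposition}

\begin{proof}
\emph{Validity.} Put $\psi:=J_2-\lambda J_\W$ in case (i) and
$\psi:=\lambda J_\W-J_2$ in case~(ii). Then $\psi$ is skew-symmetric, convex on
$[1/2,1)$ and zero at $1/2$, and the choice of $\lambda$ makes
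$\int_{1/2}^1\psi=0$. Let $t>1/2$. By convexity, $\psi\ge0$ on $(t,1)$ if
$\psi(t)\ge0$, and $\psi\le0$ on $(1/2,t)$ otherwise. Either way,
$\int_t^1\psi=-\int_{1/2}^t\psi\ge0$. Skew-symmetry gives the rest
of~\eqref{tails}. Lemma~\ref{lem} with $G=F^{-1}$ now yields
$D_f(J_2)\ge\lambda$ in case~(i) and $D_f(J_2)\le\lambda$ in case~(ii), and we
conclude as before.

\emph{Sharpness.} By \eqref{areser}, it suffices to find symmetric
$f_\epsilon\in\cF_2$ such that $C_{f_\epsilon}(J_1)\to J_1'(1/2)$ and
$D_{f_\epsilon}(J_2)\to\lambda$ as $\epsilon\downarrow0$. As in~\cite{HL61}, we
put a peak at the median. The remaining mass goes near $\pm1$. For
$0<\epsilon<1$, let $g_\epsilon$ be the equal mixture of the
$\mathcal N(-1,\epsilon^2)$ and $\mathcal N(1,\epsilon^2)$ densities, and set
\[
f_\epsilon:=s_\epsilon+(1-\epsilon)g_\epsilon,\qquad
s_\epsilon(x):=\epsilon^{-3}\big(1-|x|/\epsilon^4\big)_+ .
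\]
The peak $s_\epsilon$ has mass $\epsilon$. The density $f_\epsilon$ is
symmetric, positive and Lipschitz, with the tails of a Gaussian mixture, so it
belongs to $\cF_2$.

Let $J$ be a skew-symmetric score, differentiable at $1/2$. By convexity of
Fisher information, that of $g_\epsilon$ is at most $\epsilon^{-2}$. Since
$(1-\epsilon)g_\epsilon\le f_\epsilon$, the Cauchy-Schwarz inequality bounds
the contribution of $(1-\epsilon)g_\epsilon'$ to
$\cK(J,f_\epsilon)=-\int J(F_\epsilon)f_\epsilon'$ by $\cK(J)^{1/2}/\epsilon$.
Hence
\[
\cK(J,f_\epsilon)=2\epsilon^{-3}\int_0^1J\big(F_\epsilon(\epsilon^4y)\big)\dd y
+O(\epsilon^{-1}).
\]
Uniformly in $y\in[0,1]$, we have
$F_\epsilon(\epsilon^4y)=1/2+\epsilon(y-y^2/2)+O(\epsilon^3)$, so that
$\epsilon^2\cK(J,f_\epsilon)\to\frac23J'(1/2)$. Dividing by the same limit
for $J_\W$,
\begin{equation}\label{Clim}
C_{f_\epsilon}(J)\to J'(1/2).
\end{equation}
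Finally, if $X$ has density $f_\epsilon$, then
\[
\int_0^1\big(F_\epsilon^{-1}(u)-\operatorname{sign}(u-1/2)\big)^2\dd u
=\mathrm E(|X|-1)^2\le\epsilon+\epsilon^2 .
\]
Thus $\cJ(J_2,f_\epsilon)\to\int_0^1|J_2|$ and $\cJ(J_\W,f_\epsilon)\to1/4$,
whence $D_{f_\epsilon}(J_2)\to\lambda$.
\end{proof}

The limit \eqref{Clim} also proves that the three bounds of
Proposition~\ref{nonserial} are sharp, since the slopes used there are those
at $u=1/2$.

For normal scores, $J_1'(1/2)\,\lambda=\sqrt{2\pi}\cdot4\sqrt{2/\pi}=8$. The
exact serial counterpart of Hodges and Lehmann's result is therefore
\begin{equation}
\sup_{f\in\cF_2}\ARE^*_f(\phi^r_\SWW/\phi^r_\vdW)
=\sup_{f\in\cF_2}\ARE^*_f(\phi^r_{\mathrm K}/\phi^r_\vdW)
=\frac{144}{64}=\frac94 .
\end{equation}
The two factors can approach their extremes together because a narrow peak of
vanishing mass governs $C_f$ and has no effect, in the limit, on $D_f$.

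\end{document}
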